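# Who Learns Correctly in Networks? Exact Horizons for Locally and Fully Bayesian Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a finite undirected network receive a private signal in every period and report their beliefs to their neighbors. Li and Tan (2020) show that if everyone mistakes her local network for the whole, all agents always hold the correct posterior exactly when the network is a social quilt. We extend this characterization to each agent, to each period, and to other beliefs about the network. Every agent has a *horizon*, possibly infinite, that can be read off the network. Before her horizon she is correct under locally Bayesian learning, and almost surely correct under Bayesian learning in a commonly known network. At a finite horizon she errs for some signals, whatever beliefs Bayesian agents hold about the links they cannot see. If signals are independent over time and have positive densities, she errs with probability one. For such signals, no learning rule at all keeps everyone correct outside social quilts.

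*JEL:* D83, D85

*Keywords:* locally Bayesian learning, strong efficiency, social quilts, knowledge of the network

## 1 Introduction

Consider a physician who asks two colleagues every week what they think of a new drug. Both become more optimistic in the same week. Perhaps each has seen a patient recover, or perhaps both have spoken to one specialist. If she has never heard of the specialist, she counts his evidence twice. A map of who talks to whom seems the obvious remedy. But her colleagues keep seeing patients, and the map does not tell her how much of their optimism is borrowed.

Li and Tan (2020) study agents who have no such map. Their *locally Bayesian* agents update as if nobody existed beyond their neighbors. An agent's learning is *strongly efficient* if, in every period, her belief is the posterior given all signals that have had time to reach her. Their main result, Proposition 2, is that all agents learn in this way if and only if the network is a *social quilt*, one in which any two agents on a common circle are linked. Outside social quilts, that proposition says that somebody is sometimes wrong. It does not say who, when, or whether the misspecified prior is to blame.

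We answer these three questions. Arrange the network in layers by distance from agent $i$. Two things can go wrong: an agent may have two links to the layer above, or two linked agents in one layer may report to different agents above. The first period in which such a defect can affect $i$ is her *horizon* $\tau_i$. With signals that arrive in every period and are conditionally independent across agents, Proposition 1 shows the following.

- Under locally Bayesian learning, agent $i$ is correct for all signals in period $t$ if and only if $t<\tau_i$.
- If the network is commonly known and agents are Bayesian, she is almost surely correct in those periods.
- No Bayesian beliefs about the unseen links make her correct for all signals in period $\tau_i$. With Gaussian signals of equal variance, her error has at least one third of the variance of one signal. This constant is sharp.

Thus knowledge of the network cannot postpone any agent's first error. The locally Bayesian prior, although misspecified, attains the longest possible horizon for all agents at once. Setting every horizon to infinity in the first statement recovers Li and Tan's theorem.

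We also show that errors persist. In a commonly known network with Gaussian signals of generic variances, an agent is almost surely wrong in every period from her horizon onward (Proposition 2). Outside social quilts, with independent signals that have positive densities, no rule keeps everyone correct for $\min_i\tau_i$ consecutive periods (Proposition 3).

There are two main tools. The first is a closed form for locally Bayesian learning in any network. The second is a change in a few signals that alters an agent's correct posterior but nothing she observes.

### Literature review

Our starting point is Li and Tan (2020), whose results we number as in the March 2019 version. Their examples already show double counting in a four-agent circle, and correct learning by some agents in a network that is not a quilt. Li and Tan (2021) extend correct learning in social quilts to agents with finite depths of reasoning.

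For known networks, Hamdi and Krishnamurthy (2013) give a necessary and sufficient condition for removing repeated information at every node of a directed acyclic graph. It is an algebraic condition on the weights that turn earlier exact beliefs into the next one, and it is the closest antecedent of Proposition 3. That proposition permits arbitrary earlier reports, and Proposition 1 permits other agents to be wrong. With one initial signal per agent, Hązła, Jadbabaie, Mossel, and Rahimian (2021) study "transparent" networks in which beliefs are efficient. In that setting, Mossel, Olsman, and Tamuz (2016) obtain the fastest possible convergence for Gaussian signals in trees and distance-transitive graphs. The latter include circles, so the continued arrival of signals matters for our results. Carpentiero, Scala, Matta, and Sayed (2026) compare the benchmark we use with a centralized observer.

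The idea that an unobserved common source confounds even rational agents is not ours; see Stolarczyk et al. (2018) and Dasaratha and He (2019) for agents who act once. The clique weights in Section 3 are the counting numbers of Kikuchi's cluster variation method (Yedidia, Freeman, and Weiss (2005)). We also use the standard fact that two parties' independent inputs remain independent given the transcript of their conversation.

Section 2 presents the model, and Section 3 solves the locally Bayesian rule. Section 4 contains the main result, and Section 5 treats later periods. Proofs are collected in the Appendix.

## 2 The model

### 2.1 Network

The network $(g,G)$ is finite, undirected and connected, with distance $d(ij)$. Agent $i$ has neighbors $\mathrm N_i$. She knows her *local network*, which consists of $g_i=\mathrm N_i\cup\{i\}$ and the links within $g_i$. A *clique* is a nonempty set $K$ of pairwise linked agents, and $g_K=\bigcap_{i\in K}g_i$.

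A *block* is a maximal connected subnetwork that cannot be disconnected by deleting one of its agents. A network is a social quilt exactly when all its blocks are cliques.

### 2.2 Information structure

The states $\theta_1,\dots,\theta_N$ are equally likely. At the end of each period $t=0,1,\dots$, agent $j$ receives a signal. We identify it with its vector $\alpha^j_t\in\mathbb R^{N-1}$ of log-likelihood ratios against $\theta_N$.

**Assumption 1.** *Given the state, the sequences $(\alpha^j_t)_{t\ge0}$ are independent across agents. The log-likelihood ratio of $(\alpha^j_0,\dots,\alpha^j_t)$ is $\alpha^j_0+\dots+\alpha^j_t$. No $\alpha^j_0$ is almost surely zero.*

We maintain this assumption throughout. It allows dependence over time, and it covers Li and Tan's privately drawn information structures when signals never stop. In line with their full-support condition, "for all signals" means for all sequences in $\mathbb R^{N-1}$.

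Signals are *regular* if, given the state, they are also independent over time and have everywhere positive densities. They are *Gaussian* if, in addition, $N=2$ and $\alpha^j_t$ is normal with variance $\sigma_j^2>0$. Its mean is then $\sigma_j^2/2$ in state $\theta_1$ and $-\sigma_j^2/2$ in state $\theta_2$. All variances below are conditional on the state.

### 2.3 Communication and learning

In period $t\ge1$, agent $j$ announces a report $\beta^j_t\in\mathbb R^{N-1}$. A *learning rule* makes it a measurable function of her earlier signals and the earlier reports in $g_j$. Hence $\beta^j_t$ can depend on $\alpha^l_r$ only if $r\le t-1-d(jl)$. We consider three kinds of learning.

**Locally Bayesian learning.** There is an auxiliary estimate $\beta^K_t$ for each clique with $|K|\ge2$. All estimates are zero at $t=0$, and

$$\beta^i_{t+1}=\beta^i_t+\alpha^i_t+\sum_{j\in \mathrm N_i}\big(\beta^j_t-\beta^{\{i,j\}}_t\big),\qquad \beta^K_{t+1}=\beta^K_t+\sum_{h\in g_K}\big(\beta^h_t-\beta^{K\cup\{h\}}_t\big).\tag{1}$$

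These are Li and Tan's equations (2)–(5). By their Lemma 4, higher-order estimates depend only on the set of agents involved.

**Fully Bayesian learning.** The network, the signal distributions and the rules are common knowledge. Each report is the log-likelihood ratio of everything its author has observed.

**Initially Bayesian learning.** Each agent $j$ holds an arbitrary belief over finite networks in which her local network is the true one. She regards the network as independent of the state and the signals. She knows her neighbors' signal distributions, and believes that Assumption 1 also holds for any agents she imagines. Whatever these beliefs are, Bayes' rule gives

$$\beta^j_1=\alpha^j_0,\qquad \beta^j_2=\alpha^j_1+\sum_{k\in g_j}\alpha^k_0.\tag{2}$$

The first two rounds therefore reveal to her the data

$$D^j=(\alpha^k_0,Y^{jk})_{k\in \mathrm N_j},\qquad Y^{jk}=\alpha^k_1+\sum_{h\in \mathrm N_k\setminus g_j}\alpha^h_0 .$$

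These data do not involve her own signals, so

$$\beta^j_3=\alpha^j_0+\alpha^j_1+\alpha^j_2+\lambda^j(D^j),\tag{3}$$

where $\lambda^j$ is any version of the log-likelihood ratio of $D^j$ under her belief. We call a profile of rules *initially Bayesian* if it satisfies (2) and (3) for some such beliefs. From period 4 onward the rules are unrestricted.

This class requires no common prior and places no restriction on higher-order beliefs about the network. It contains locally Bayesian learning and, up to null sets, fully Bayesian learning.

## 3 Solving the locally Bayesian learning rule

The auxiliary estimates in (1) can be eliminated. Give each clique $L$ the weight

$$c(L)=\sum_{\text{cliques }K\supseteq L}(-1)^{|K|-|L|}.$$

Exchanging the order of summation shows that

$$\sum_{\text{cliques }L\supseteq K}c(L)=1\quad\text{for every clique }K.\tag{4}$$

Define the formal power series $A^i=\sum_t\alpha^i_tz^t$ and $B^i=\sum_t\beta^i_tz^t$, and stack them into $A$ and $B$. Let $\mathbf 1_L$ be the indicator vector of $L$.

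**Lemma 1.** *In any network, locally Bayesian reports satisfy $B=zM^{-1}A$, where*

$$M=I-\sum_{\text{cliques }L}c(L)\,\frac{z}{1+(|L|-1)z}\,\mathbf 1_L\mathbf 1_L^{\top}.$$

Intuitively, each clique keeps a record of what its members have said, and the weights remove the overlaps between records. Because $M$ is symmetric, agent $i$ responds to a signal of $j$ exactly as $j$ responds to a signal of $i$.

## 4 Whose learning outcomes are strongly efficient?

The log-likelihood ratio of all signals that can reach agent $i$ by period $t$ is

$$q^i_t=\sum_{l\in g}\ \sum_{r=0}^{t-1-d(il)}\alpha^l_r .$$

Her *error* is $\beta^i_t-q^i_t$, and she is *correct* when it is zero. Her learning is *strongly efficient* if she is correct in every period for all signals.

### 4.1 The horizon

Fix agent $i$, and call $d(iv)$ the *depth* of $v$. A *parent* of $v$ is a neighbor of smaller depth; $v$ is then that neighbor's *child*. If $v$ has exactly one parent, a *cousin* of $v$ is a neighbor of the same depth who is not linked to that parent.

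**Definition 1.** There are two kinds of *defect*.

- Agent $v$ is a *fork* if he has at least two parents. His *date* is $d(iv)+1$, and his *multiplicity* $m_v$ is the number of his parents minus one.
- Agent $v$ is a *crossing* if he has one parent and at least one cousin. His date is $d(iv)+2$, and $m_v$ is the number of his cousins.

The *horizon* $\tau_i$ is the earliest date of a defect, or $\infty$ if there is none.

Every defect has depth at least two, so $\tau_i\ge3$. A finite horizon is at most the diameter plus two. Our main result is the following.

**Proposition 1.** *Consider any network and any agent $i$.*

1. *Under locally Bayesian learning, she is correct for all signals in every period $t<\tau_i$. For every $t\ge\tau_i$,*
$$\beta^i_t-q^i_t=\sum_{\text{defects }v\text{ of date }\tau_i}m_v\,\alpha^v_{t-\tau_i}\ +\ \big(\text{a linear combination of signals dated before }t-\tau_i\big).$$
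2. *Under fully Bayesian learning, she is almost surely correct in every period $t<\tau_i$.*
3. *Suppose $\tau_i<\infty$. Under every initially Bayesian profile:*
   - *(a) she is wrong in period $\tau_i$ for some signals;*
   - *(b) if signals are regular, she is wrong in period $\tau_i$ with probability one;*
   - *(c) if signals are Gaussian with common variance $\sigma^2$, her error in period $\tau_i$ has variance at least $\sigma^2/3$.*

Part 1 is an identity, so it also applies when signals stop arriving.

To see why Part 3 holds at a fork, raise his first signal by $x$ and lower each parent's second signal by $x$. The parents' second reports do not move, yet the total evidence falls by $m_vx$.

A crossing is more delicate. His parent may know that his signal also travels through a cousin, and could help agent $i$ by discounting it. We show that no belief about the network makes the required discount consistent with Bayes' rule.

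**Example 1.** Take the circle $(1234)$ with Gaussian signals of variance $\sigma^2$. For agent 3, agent 1 is a fork, so $\tau_3=3$. In period 3 she needs $\alpha^1_0+\alpha^2_1+\alpha^4_1$, but she sees only $Y^{32}=\alpha^2_1+\alpha^1_0$ and $Y^{34}=\alpha^4_1+\alpha^1_0$.

| Learning | Weight on $Y^{32}+Y^{34}$ | Error | Variance |
|---|---|---|---|
| Locally Bayesian | $1$ | $\alpha^1_0$ | $\sigma^2$ |
| Fully Bayesian | $2/3$ | $(\alpha^1_0-\alpha^2_1-\alpha^4_1)/3$ | $\sigma^2/3$ |

Knowing the network reduces her error without delaying it, and the bound in Part 3(c) is attained. If it were also known that signals stop after period 0, then $Y^{32}$ would reveal $\alpha^1_0$. Part 3 therefore needs signals after the initial period. ◇

### 4.2 Social quilts around an agent

**Definition 2.** The network is a *social quilt around $i$* if, in every block, the member nearest to $i$ is linked to all other members.

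**Lemma 2.** *We have $\tau_i=\infty$ if and only if the network is a social quilt around $i$. The network is a social quilt if and only if it is a social quilt around every agent.*

Proposition 1 and Lemma 2 give the following.

**Corollary 1.** *Conditions (i) and (ii) are equivalent. With regular signals, all four conditions are equivalent.*

- *(i) The network is a social quilt around $i$.*
- *(ii) Agent $i$'s learning is strongly efficient under locally Bayesian learning.*
- *(iii) Under fully Bayesian learning, she is almost surely correct in all periods.*
- *(iv) Under some initially Bayesian profile, she is correct in all periods with positive probability.*

Definition 2 leaves the other links in a block unrestricted. For instance, take any network, add a moderator linked to everyone, and join $i$ to the moderator by a long path. Agent $i$ is always correct, however many echo chambers the original network contains.

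By the symmetry in Lemma 1, condition (i) also identifies where to release information. Suppose only $i$ receives nonzero signals. Then all locally Bayesian agents are always correct, whatever those signals are, if and only if (i) holds.

## 5 When errors persist

### 5.1 Fully Bayesian agents

With regular signals, Part 1 shows that a locally Bayesian agent is almost surely wrong in every period from her horizon onward. A fully Bayesian agent might hope to catch up as reports accumulate.

**Proposition 2.** *Suppose learning is fully Bayesian, signals are Gaussian, and $\tau_i<\infty$.*

1. *For all variance vectors $(\sigma_l^2)_{l\in g}$ outside a Lebesgue-null set, agent $i$ is almost surely wrong in every period $t\ge\tau_i$.*
2. *If a defect $v$ of date $\tau_i$ satisfies $\sigma_v^2>8(m_v+1)^3\sum_{l\ne v}\sigma_l^2$, then the variance of her error does not tend to zero.*

The reason is that the neighbors of a well-informed agent rationally give his news nearly full weight. The confusion of the first periods then recurs. For generic variances, locally and fully Bayesian agents are thus almost surely correct in exactly the same periods.

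### 5.2 Arbitrary learning rules

Finally, suppose a designer who knows the network chooses all the rules. She may even use some reports to encode raw signals. Let $\tau_*=\min_i\tau_i$.

**Proposition 3.** *Suppose the network is not a social quilt.*

1. *With regular signals and any learning rules, there is almost surely no run of $\tau_*$ consecutive periods in which all agents are correct.*
2. *With Gaussian signals of any variances and any linear rules, including the fully Bayesian ones, $\max_i\operatorname{Var}(\beta^i_t-q^i_t)$ does not tend to zero.*

Locally Bayesian agents are all correct in the first $\tau_*-1$ periods, so the length in Part 1 is sharp.

## 6 Conclusion

When regular signals keep arriving, the boundary of strongly efficient learning is set by the network and by the practice of reporting beliefs. The locally Bayesian prior affects the size of an agent's errors, but no other prior delays the first one.

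We leave two questions open. One is whether the exceptional set of variances in Proposition 2 is empty. The other is whether a locally Bayesian agent with a finite horizon can reach the correct posterior in the limit for every finite set of signals.

## References

Carpentiero, M., F. Scala, V. Matta, and A. H. Sayed (2026): "A Fundamental Limit in Decentralized Decision-Making," arXiv:2609.07479.

Dasaratha, K., and K. He (2019): "Aggregative Efficiency of Bayesian Learning in Networks," arXiv:1911.10116.

Hamdi, M., and V. Krishnamurthy (2013): "Removal of Data Incest in Multi-agent Social Learning in Social Networks," arXiv:1309.6687.

Hązła, J., A. Jadbabaie, E. Mossel, and M. A. Rahimian (2021): "Bayesian Decision Making in Groups is Hard," *Operations Research*, 69; arXiv:1705.04770.

Li, W., and X. Tan (2020): "Locally Bayesian Learning in Networks," *Theoretical Economics*, 15, 239–278.

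——— (2021): "Cognitively-Constrained Learning from Neighbors," *Games and Economic Behavior*, 129, 32–54.

Mossel, E., N. Olsman, and O. Tamuz (2016): "Efficient Bayesian Learning in Social Networks with Gaussian Estimators," *54th Allerton Conference*; arXiv:1002.0747.

Stolarczyk, S., M. Bhardwaj, K. E. Bassler, W. J. Ma, and K. Josić (2018): "Loss of Information in Feedforward Social Networks," *Journal of Complex Networks*, 6, 448–469.

Yedidia, J. S., W. T. Freeman, and Y. Weiss (2005): "Constructing Free-Energy Approximations and Generalized Belief Propagation Algorithms," *IEEE Transactions on Information Theory*, 51, 2282–2312.

## A Appendix: Preliminaries and proofs

### A.1 Changes that an agent cannot see

Depths are measured from agent $i$. We write $\mathbb E_N$ for expectation in state $\theta_N$, and apply exponentials coordinate by coordinate.

**Lemma 3.** *Fix any learning rules and $1\le k<t$. Suppose two signal sequences agree for all agents of depth less than $k$, and produce the same reports at depth $k$ through period $t-k$. Then they produce the same $\beta^i_t$.*

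**Proof.** We show by induction on $r$ that reports at depth $e\le k$ agree in period $r$ whenever $r\le t-e$. For $e=k$ this is assumed. For $e<k$, the report depends on unchanged signals and on reports at depths at most $e+1$ in periods at most $r-1\le t-(e+1)$. Those agree by induction. ∎

Suppose $\tau=\tau_i<\infty$. Choose a defect $v$ of date $\tau$, with depth $d\ge2$ and multiplicity $m$. Let $U$ be the set of his parents if he is a fork. If he is a crossing, let $U$ consist of his parent $a$ and his cousins. In both cases $U\subseteq \mathrm N_v$ and $|U|=m+1$.

The *shift* $H_s(x)$ adds $x$ to $\alpha^v_s$ and subtracts $x$ from $\alpha^k_{s+1}$ for each $k\in U$. We use three facts.

**(F1)** The shift changes $q^i_{s+\tau}$ by $-mx$, because every altered signal appears in that sum.

**(F2)** Consider a change of signals at depths at least $d-1$. By Lemma 3, it leaves $\beta^i_{s+\tau}$ fixed if it preserves the reports at depth $d-1$ through period $s+2$ for a fork, or through period $s+3$ for a crossing.

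**(F3)** Let $v$ be a crossing, and let $b\ne a$ have depth $d-1$. Then every common neighbor $k$ of $b$ and $v$ belongs to $U$. Indeed, either $k$ has depth $d-1$ and equals $a$, or $k$ has depth $d$. In the second case $k$ is not linked to $a$, since he would otherwise be a fork of date $d+1<\tau$.

### A.2 Proofs

**Proof of Lemma 1.** Sums over $L$ run over cliques. Put

$$W^L=\frac{z}{1+(|L|-1)z}\sum_{h\in L}B^h,\qquad \hat B^K=\sum_{L\supseteq K}c(L)W^L .$$

Then $(1-z)W^L=z\sum_{h\in L}(B^h-W^L)$. Multiply by $c(L)$, sum over $L\supseteq K$, and apply (4) to each clique $K\cup\{h\}$:

$$(1-z)\hat B^K=z\sum_{h\in g_K}\big(B^h-\hat B^{K\cup\{h\}}\big).\tag{5}$$

For $|K|\ge2$, this is the second recursion in (1), which has a unique solution given $B$. Thus $\hat B^K=\sum_t\beta^K_tz^t$ for those cliques.

For $K=\{i\}$, equation (5) becomes

$$\hat B^{\{i\}}=zB^i+z\sum_{j\in \mathrm N_i}\big(B^j-\hat B^{\{i,j\}}\big).$$

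The first recursion in (1) now reads $B^i-\hat B^{\{i\}}=zA^i$, that is, $MB=zA$. Finally, $M=I+O(z)$ is invertible as a power series. ∎

**Proof of Lemma 2.** Blocks are arranged in a tree. Each block therefore has a unique member nearest to $i$, its *gate*, through which all paths from $i$ enter it. Each $v\ne i$ is a non-gate member of exactly one block.

Suppose each gate is linked to its whole block. A link between different depths then joins an agent to his gate, so parents are unique. A link within one depth joins two agents with the same gate, so there are no cousins.

Conversely, suppose there are no defects. Parent links form a spanning tree, and every other link joins two children of one agent. Each agent thus separates his strict descendants from his non-descendants. Hence every circle lies within one family, meaning an agent and his children. Any two links of a block lie on a common circle, so each block also lies within one family. It contains the head of that family, because two linked children form a triangle with their parent. The head is the gate and is linked to all other members.

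For the last claim, each member of a block is its gate when that member is chosen as $i$. So the condition holds for every $i$ exactly when all blocks are cliques. ∎

**Proof of Proposition 1, Part 1.** Let $u_v=z^{d(iv)}$, and set $w=\mathbf 1_{\{i\}}-Mu/(1-z)$. The series of $q^i_t$ is $zu^\top A/(1-z)$. By Lemma 1 and the symmetry of $M$,

$$\sum_t(\beta^i_t-q^i_t)z^t=z\,w^\top M^{-1}A.\tag{6}$$

We compute $w$. A clique $L$ meets at most two consecutive depths. Let $e(L)$ be its least depth and $\nu(L)$ the number of its members at that depth. Then

$$\sum_{h\in L}u_h=z^{e(L)}\big[1+(|L|-1)z+(\nu(L)-1)(1-z)\big].$$

Let $v$ have depth $d$. Using $\sum_{L\ni v}c(L)=1$, we obtain

$$\frac{(Mu)_v}{1-z}=\sum_{L\ni v}c(L)\left[z^{d}\,\mathbb 1\{e(L)=d\}-\frac{(\nu(L)-1)\,z^{e(L)+1}}{1+(|L|-1)z}\right].\tag{7}$$

For $v=i$ every bracket equals one, so $w_i=0$.

For $v\ne i$, let $P$ be the set of his parents. Each bracket is $(1-|L\cap P|)z^d+O(z^{d+1})$. By (4),

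$$w_v=(|P|-1)z^d+O(z^{d+1}).\tag{8}$$

Now suppose $P=\{a\}$. Cliques containing $a$ contribute zero to (7). The weights of the other cliques containing $v$ sum to $1-1=0$. Therefore

$$w_v=\sum_{L\ni v,\ a\notin L}c(L)\,\frac{(\nu(L)-1)\,z^{d+1}}{1+(|L|-1)z}.\tag{9}$$

Here $\nu(L)-1$ counts the neighbors $k$ of $v$ in $L$ that have depth $d$. For each such neighbor, (4) shows that the cliques containing $v$ and $k$ but not $a$ have total weight $1-\mathbb 1\{ka\in G\}$. Hence

$$w_v=(\text{number of cousins of }v)\,z^{d+1}+O(z^{d+2}).\tag{10}$$

By (8) and (10), a defect of date $\tau'$ has $w_v=m_vz^{\tau'-1}+O(z^{\tau'})$.

It remains to consider $v\neq i$ who is not a defect. If a child of $v$ is a fork, then $\tau_i\le d+2$, and (10) gives $w_v=O(z^{\tau_i})$. Otherwise, take any $L$ in (9) with $\nu(L)\ge2$. No clique containing $L$ has a member of depth $d+1$, because that member would be a fork and a child of $v$. Every member other than $a$ of such a clique is linked to $a$, because $v$ has no cousins. Adding or removing $a$ thus pairs these cliques with opposite signs. So $c(L)=0$, and $w_v=0$.

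We conclude that $w=0$ if $\tau_i=\infty$. Otherwise,

$$w=z^{\tau_i-1}\sum_{\text{defects }v\text{ of date }\tau_i}m_v\mathbf 1_{\{v\}}+O(z^{\tau_i}).$$

Since $M^{-1}=I+O(z)$, the claim follows from (6). ∎

**Proof of Proposition 1, Part 2.** All equalities here hold almost surely.

First suppose $\tau_i=\infty$. Let $T_v$ consist of $v$ and his descendants, and define

$$R^v_t=\sum_{l\in T_v}\ \sum_{r=0}^{t-1-d(vl)}\alpha^l_r .$$

For $v\ne i$, the set $O_v=\mathrm N_v\setminus T_v$ consists of his parent and some of that parent's children. No other member of $T_v$ has a link leaving $T_v$. Let $\Pi^v_t$ be the list of reports made by $\{v\}\cup O_v$ before period $t$. We prove two claims for all $t$, by induction from the leaves:

- (A) $R^v_t$ is a function of $v$'s information in period $t$.
- (B) If $v\neq i$, then $\beta^v_t-R^v_t$ is a function of $\Pi^v_t$.

For (A), write

$$R^v_t=\sum_{r<t}\alpha^v_r+\sum_{\text{children }k}R^k_{t-1},\qquad R^k_0=0.$$

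Since $\{k\}\cup O_k\subseteq g_v$, claim (B) for each child $k$ lets $v$ compute $R^k_{t-1}$.

For (B), let $\xi$ list the signals in $R^v_t$. Let $\eta$ list all signals dated before $t$ of agents outside $T_v$, and let $Q$ be their sum. Order $\Pi=\Pi^v_t$ chronologically. Each report of $v$ in it is a function of $\xi$ and earlier entries. Each other report is a function of $\eta$ and earlier entries.

In state $\theta_N$, the lists $\xi$ and $\eta$ are independent. Conditional independence is preserved when we condition further on a function of one list and of the variables already conditioned on. Hence $\xi$ and $\eta$ are independent given $\Pi$.

Agent $v$'s information $\mathcal I$ satisfies $\sigma(\Pi)\subseteq\mathcal I\subseteq\sigma(\xi,\Pi)$. The likelihood ratio of $(\xi,\eta)$ is $e^{R^v_t+Q}$. By (A),

$$e^{\beta^v_t}=\mathbb E_N\big[e^{R^v_t+Q}\mid\mathcal I\big]=e^{R^v_t}\,\mathbb E_N\big[e^{Q}\mid\Pi\big],$$

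which proves (B).

By (A), agent $i$ knows $R^i_t=q^i_t$. This is the log-likelihood ratio of signals that determine all her information, so it is her report.

Now suppose $t<\tau_i<\infty$. Form $G'$ by deleting all agents of depth at least $t$ and all links within depth $t-1$. A defect of $G'$ would be a defect of $G$ with date at most $t$, so $G'$ has none.

By induction on $r$, an agent of depth $e$ makes the same report in both networks in each period $r\le t-e$. At depth $t-1$, that report is his first signal. At smaller depths, he has the same neighbors and has observed the same random variables. The first case, applied to $G'$, completes the proof. ∎

**Proof of Proposition 1, Part 3.** Use the notation of Section A.1 with $s=0$. By (2), the shift $H_0(x)$ preserves the first two reports of every agent of depth $d-1$. If $v$ is a fork, (F2) shows that it preserves $\beta^i_\tau$, and (F1) gives (a).

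Suppose $v$ is a crossing. Take $b\ne a$ of depth $d-1$. Her own signals and her neighbors' first signals are unchanged. Each $Y^{bk}$ changes by

$$x\big(\mathbb 1\{k\in \mathrm N_v\}-\mathbb 1\{k\in U\}\big),$$

which is zero by (F3). So $\beta^b_3$ is unchanged. In $D^a$, only the coordinate $\alpha^v_0$ changes, because $v\in g_a$ and $U\cap \mathrm N_a=\emptyset$.

*Proof of (a) for a crossing.* In addition to the shift, add $y$ to $\alpha^v_1$. Among the data at depth $d-1$, this changes only $Y^{av}$. Let $\Delta$ be the total change in $\lambda^a(D^a)$, and add $x-\Delta$ to $\alpha^a_2$. By (3), $\beta^a_3$ is restored, so $\beta^i_\tau$ is unchanged by (F2). Meanwhile $q^i_\tau$ changes by $-mx+y+x-\Delta$.

If agent $i$ were correct for all signals, we would have $\Delta=(1-m)x+y$ for all $x$, $y$ and $D^a$. Every value of $D^a$ is produced by some signals. Therefore

$$\lambda^a(D^a)=(1-m)\alpha^v_0+Y^{av}+\psi(D')$$

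for a measurable $\psi$, where $D'$ lists the coordinates of the neighbors other than $v$.

Now take expectations under $a$'s belief. The variables $Y^{av}-\alpha^v_1$ and $D'$ depend only on the network and on the signals of agents other than $v$. Given the state, they are independent of $(\alpha^v_0,\alpha^v_1)$. Assumption 1 gives $\mathbb E_N[e^{\alpha^v_1}\mid\alpha^v_0]=1$. The conditional expectation of a likelihood ratio is the likelihood ratio of the conditioning variable. Hence, in each coordinate,

$$e^{\alpha^v_0}=\mathbb E_N\big[e^{\lambda^a(D^a)}\mid\alpha^v_0\big]=C\,e^{(1-m)\alpha^v_0}$$

almost surely, for a constant $C$. As $m\ge1$, the signal $\alpha^v_0$ is almost surely constant. Since $\mathbb E_Ne^{\alpha^v_0}=1$, it is zero, contrary to Assumption 1.

*Proof of (b).* We first find a set $\Omega$ of probability one such that any two sequences in $\Omega$ differing by a shift give the same $\beta^i_\tau$. For a fork, take all sequences.

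For a crossing, regularity makes $\alpha^v_0$ conditionally independent of the other coordinates of $D^a$ under $a$'s belief. So $\lambda^a$ equals $\alpha^v_0$ plus a function of those coordinates, almost surely under her belief. Both her belief and the true distribution give $D^a$ a positive density, since $D^a$ is $(\alpha^k_0,\alpha^k_1)_{k\in \mathrm N_a}$ plus an independent vector. The identity therefore holds on a set $\Omega$ of true probability one. Between points of $\Omega$, the shift changes $\beta^a_3$ by $-x+x=0$, and (F2) applies.

Partition the space of signals dated before $\tau$ into the parallel affine subspaces traced out by $H_0(x)$. By (F1), each contains at most one point of $\Omega$ at which $i$ is correct. By Fubini's theorem, these points form a Lebesgue-null set, which has probability zero.

*Proof of (c).* The direction of the shift has squared length $m+2$. Conditional on the state and on the line in this direction that contains the signals, the position $x$ is normal with variance $\sigma^2/(m+2)$. On almost every line, the report is almost surely constant, while $q^i_\tau$ has slope $-m$. The variance of the error is thus at least

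$$\frac{m^2\sigma^2}{m+2}\ge\frac{\sigma^2}{3}.\qquad∎$$

**Proof of Proposition 2.** *Step 1: reports are projections.* Let $Z$ be the sum of all signals up to a sufficiently late date. A linear combination $X$ of these signals has means $\pm\operatorname{Cov}(X,Z)/2$ in the two states. The log-likelihood ratio of finitely many such combinations is therefore the projection of $Z$ on their span, with covariance as the inner product.

By induction, all reports are such projections, and we use these linear versions. Each of an agent's own past signals lies in her span, so it has coefficient one in her report.

Her signals and her neighbors' reports are linearly independent, because $\beta^k_r$ equals $\alpha^k_{r-1}$ plus a combination of older signals. Their covariance matrix is thus invertible. By induction, all coefficients, and hence all error variances, are rational functions of $(\sigma_l^2)$ on the positive orthant.

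*Step 2: neighbors follow a well-informed agent.* Take $v$ as in Section A.1, and put $\rho=\sum_{l\ne v}\sigma_l^2/\sigma_v^2$. For $k\in \mathrm N_v$, let $\gamma^k_{t,r}$ be the coefficient of $\alpha^v_r$ in $\beta^k_t$.

If the author of a report $X'$ has observed a report $X$, then

$$\operatorname{Cov}(X',X)=\operatorname{Cov}(Z,X)=\operatorname{Var}X.$$

Applying this twice gives, for $t\ge2$,

$$\operatorname{Var}(\beta^k_t-\beta^v_{t-1})+\operatorname{Var}(\beta^v_{t+1}-\beta^k_t)=\operatorname{Var}\beta^v_{t+1}-\operatorname{Var}\beta^v_{t-1}.$$

The first term is at least $\sigma_v^2\sum_{r\le t-2}(1-\gamma^k_{t,r})^2$. The second is at least $2\sigma_v^2$, because $\alpha^v_{t-1}$ and $\alpha^v_t$ do not enter $\beta^k_t$.

Set $V_t=\operatorname{Var}\beta^v_t/\sigma_v^2-t$, so that $0\le V_t\le t\rho$. We have shown that $\sum_{r\le t-2}(1-\gamma^k_{t,r})^2\le V_{t+1}-V_{t-1}$. Summing over $t$ yields

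$$\sum_{t=2}^{T}\sum_{r=0}^{t-2}(1-\gamma^k_{t,r})^2\le(2T+1)\rho.\tag{11}$$

Call $s$ *good* if $|1-\gamma^k_{t,s}|\le 1/(2(m+1))$ for all $k\in U$ and $t\in\{s+2,s+3\}$. By (11), the number of $s\in\{0,\dots,T-1\}$ that are not good is at most

$$4(m+1)^3(2T+5)\rho.\tag{12}$$

*Step 3: a good $s$ forces an error in period $s+\tau$.* Add one to $\alpha^v_s$, and subtract $\gamma^k_{s+2,s}$ from $\alpha^k_{s+1}$ for each $k\in U$. This preserves, through period $s+2$, the reports of $U$ and of everyone outside $g_v$. In particular it preserves those at depth $d-1$.

For a crossing, also subtract $\gamma^a_{s+3,s}-\gamma^a_{s+2,s}$ from $\alpha^a_{s+2}$. This restores $\beta^a_{s+3}$, which the cousins' altered signals cannot yet reach. By (F3), every other agent of depth $d-1$ has unchanged information in period $s+3$.

In both cases $\beta^i_{s+\tau}$ is unchanged by (F2). The change in $q^i_{s+\tau}$ is

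$$1-\sum_{k\in U}\gamma^k_{s+2,s}\quad\text{for a fork},\qquad 1-\gamma^a_{s+3,s}-\sum_{k\in U\setminus\{a\}}\gamma^k_{s+2,s}\quad\text{for a crossing}.$$

For good $s$, this is at most $-m+\tfrac12\le-\tfrac12$. We have altered at most $m+3$ signals, each by at most two. Since the error is linear, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\big(\beta^i_{s+\tau}-q^i_{s+\tau}\big)\ge\frac{\min_l\sigma_l^2}{16(m+3)}.\tag{13}$$

*Step 4: conclusion.* By (12), any fixed $s$ is good when $\rho$ is small enough. The left side of (13) is therefore a nonzero rational function, and vanishes only on a null set of variances. Outside the union of these sets over $s$, every error from period $\tau$ onward is a nondegenerate normal variable. This proves Part 1.

If $8(m+1)^3\rho<1$, then (12) leaves infinitely many good $s$, and (13) proves Part 2. ∎

**Proof of Proposition 3.** By Lemma 2, $\tau_*<\infty$. Choose $i$ with $\tau_i=\tau_*=\tau$, and use the notation of Section A.1.

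We first claim that $H_s(x)$ preserves $q^b_t$ for every $b$ of depth $d-1$, in all the periods required by (F2). Nothing changes through period $s+1$. In period $s+2$, the change is

$$x\big(\mathbb 1\{b\in \mathrm N_v\}-\mathbb 1\{b\in U\}\big)=0.$$

For a crossing, the change in period $s+3$ is

$$x\big(\mathbb 1\{d(bv)\le2\}-|U\cap g_b|\big).$$

This is zero for $b=a$, since $U\cap g_a=\{a\}$. For $b\ne a$, (F3) shows that $U\cap g_b$ is the set of common neighbors of the unlinked agents $b$ and $v$. Two common neighbors would give $\tau_b=3<d+2=\tau_*$. So there is one if $d(bv)=2$ and none otherwise. The claim follows.

For Part 1, fix $s\ge0$. Suppose everyone is correct in periods $s+1,\dots,s+\tau$ under two sequences that differ by $H_s(x)$. Reports through period $s$ agree, because they involve only signals dated before $s$. By the claim and (F2), $\beta^i_{s+\tau}$ agrees too. Then (F1) forces $x=0$.

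Thus the event that everyone is correct in these periods meets each affine subspace traced out by the shift at most once. It has probability zero by Fubini's theorem. A union over $s$ proves Part 1.

For Part 2, suppose all error variances tend to zero. Then the coefficients of $\beta^j_t-q^j_t$ on the signals tend to zero uniformly as $t\to\infty$. By the claim, $H_s(1)$ changes each report listed in (F2) by $o(1)$ as $s\to\infty$.

Restore these reports in chronological order, correcting $\beta^b_t$ by adjusting $\alpha^b_{t-1}$. That signal has coefficient $1+o(1)$ in $\beta^b_t$ and enters no other report through period $t$. The number of adjustments and all coefficients involved are bounded, so each adjustment is $o(1)$.

By (F1) and (F2), the resulting change raises $i$'s error in period $s+\tau$ by $m+o(1)$. But it is a bounded change in boundedly many signals, and the coefficients of that error tend to zero. This is a contradiction. ∎
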